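# Repairing Nearly Optimal Sensor Arrangements for Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the frame operator of a sensor arrangement on the $d$-dimensional torus is within $\varepsilon$ of the identity in operator norm. We ask whether small movements of the sensors can make the arrangement exactly optimal, with a bound independent of the bandwidths. At the Nyquist rate the answer is yes in every dimension. The worst-case mean-square movement, with each movement capped at one Nyquist spacing, is at least of order $\varepsilon^{2/d}$, and this order is exact for $d\le2$. For $d\ge6$, every bound on the movement gives a bound for the triangle removal lemma, and a power law would give a single-exponential one. With one sensor more than the Nyquist rate, the answer is no in every dimension.**

***Index Terms*—Cube tilings, multidimensional sampling, Paulsen problem, removal lemma, sensor networks, tight frames.**

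## I. Introduction

Sensors that measure a bandlimited field are rarely in ideal positions. In a trigonometric polynomial model, an arrangement minimizes the mean-squared error (MSE) exactly when its sampling vectors form a tight frame. Deshpande, Sarma, and Goyal [1] used this criterion to construct many uneven optimal arrangements, chiefly by sliding lines of a grid. They remarked that their examples suggest a conjecture: tight unit-norm frames can be found near other unit-norm frames.

For unconstrained, nearly tight frames this is the Paulsen problem [2]. Kwok, Lau, Lee, and Ramachandran [3] gave a bound independent of the number of vectors, and Hamilton and Moitra [4] improved it. For complex frames, the optimal mean-square change of the unit vectors is now known to be $O(\varepsilon)$ [5]. The corrected vectors, however, need not be sampling vectors, so these results do not say where to put the sensors.

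We study the version in which only the sensors may move. For fixed bandwidths and a fixed number of sensors, compactness gives a qualitative answer. The issue is uniformity in the bandwidths. Let $D$ be the number of unknown coefficients and $N$ the number of sensors. We prove the following.

- For $N=D$, the required movement tends to zero with $\varepsilon$, uniformly in the bandwidths, in every dimension (Theorem 7). We obtain no explicit rate for $d\ge3$.
- For $N=D$, its worst-case mean square is at least of order $\varepsilon^{2/d}$, and exactly of this order for $d\le2$ (Theorem 5). Thus the linear Paulsen bound fails for sensors when $d\ge3$.
- For $N=D$ and $d\ge6$, the repair problem contains the triangle removal lemma (Theorem 10).
- For $N=D+1$, there are arrangements with $\varepsilon\le 2/N$ that stay a fixed distance from every optimal arrangement. The same failure occurs at every fixed ratio $N/D>1$ when one bandwidth grows and the others are fixed (Theorem 12).

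The closest earlier results concern $\varepsilon=0$. Iosevich and Pedersen [6] and Lagarias, Reeds, and Wang [7] identified orthogonal bases of exponentials on a cube with cube tilings; see [8] for discrete cubes. Our positive results are stability theorems for this correspondence on the torus. We know of no earlier ones that are uniform in the bandwidths.

Section II states the problem and Section III reviews the tools. Section IV treats the Nyquist rate, and Section V treats oversampling.

## II. Problem Formulation

Let the bandwidths be integers $M_i\ge1$, and put $n_i=2M_i+1$ and $D=n_1\cdots n_d$. We measure length in Nyquist spacings, so the domain is $\mathcal T=\prod_i\mathbb R/n_i\mathbb Z$. Write $|t|$ for distance from $0$ on a circle, $|x-y|=\max_i|x_i-y_i|$, and $e(t)=\exp(2\pi\mathrm it)$. The *phase* of a coordinate is its value modulo $1$.

A sensor at $x$ has the unit sampling vector
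$$v(x)=D^{-1/2}\Big(e\big(\textstyle\sum_i k_ix_i/n_i\big)\Big)_{|k_i|\le M_i}.$$
This is a tensor product of 1-D sampling vectors, and
$$\langle v(x),v(y)\rangle=\prod_iK_{n_i}(x_i-y_i),\qquad K_n(t)=\frac{\sin\pi t}{n\sin(\pi t/n)}.$$
Note that $K_n(t)\ge2/\pi$ for $|t|\le1/2$.

An arrangement $X$ of $N\ge D$ sensors has the normalized frame operator
$$S_X=\frac DN\sum_{x\in X}v(x)v(x)^*.$$
It is *optimal* if $S_X=I$, which is the minimum-MSE condition of [1]. As in the Paulsen problem, we call it *$\varepsilon$-nearly optimal* if $\|S_X-I\|\le\varepsilon$ in operator norm. For $\varepsilon<1$, its MSE is then at most $1/(1-\varepsilon)$ times the minimum.

The cost of moving $X$ to another arrangement $Y$ of $N$ sensors is
$$\Delta(X,Y)=\min_{\pi}\frac1N\sum_{x\in X}\min\{1,|x-\pi(x)|^2\},$$
where $\pi$ runs over bijections from $X$ to $Y$. This is equivalent to the usual distance between frames, because
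$$\min\{1,|x-y|^2\}\le\|v(x)-v(y)\|^2\le4d\min\{1,|x-y|^2\}.$$
These bounds follow from $1-|K_n(t)|\ge\frac12\min\{1,|t|^2\}$ and $1-K_n(t)\le2|t|^2$.

The *repair cost* $\Delta(X)$ is the minimum of $\Delta(X,Y)$ over optimal $Y$. Such $Y$ exist for every $N\ge D$, as recalled in Section V. Define
$$\omega_d(\varepsilon)=\sup\{\Delta(X):\ |X|=D,\ \|S_X-I\|\le\varepsilon\},$$
where the supremum also runs over all bandwidths. The letters $c,C$ denote positive constants that depend at most on $d$.

## III. Tiling and Removal Review

Two sampling vectors are orthogonal exactly when, in some coordinate, the sensors differ by a nonzero integer modulo $n_i$. An arrangement $Y$ of $D$ sensors is optimal exactly when every pair has this property. The cubes $y+[-\frac12,\frac12)^d$ are then disjoint, and by volume they tile $\mathcal T$. We use two elementary consequences.

1) Fix the values of some coordinates. The cubes that meet this *slice* project to an optimal Nyquist-rate arrangement in the remaining coordinates. Indeed, they tile the slice, and no two of them differ by a nonzero integer in a fixed coordinate.
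2) In particular, all cubes that meet a line parallel to axis $i$ have the same $i$th phase.

We also need the following theorem of Austin and Tao, which extends work of Rödl and Schacht [13]. A property is *hereditary* if it passes to induced subhypergraphs.

**Theorem 1** ([12, Theorem 1.5]): Let $\mathcal P$ be a hereditary property of $d$-uniform hypergraphs whose vertices are colored from a fixed finite set. For every $\eta>0$ there are $s$ and $\delta>0$ with the following property. Suppose that $H$ has at least $s$ vertices and that at least a fraction $1-\delta$ of its $s$-vertex induced subhypergraphs have $\mathcal P$. Then some $H'$ on the same vertices has $\mathcal P$ and differs from $H$, in an edge or a vertex color, on at most a fraction $\eta$ of the $d$-element vertex sets.

Finally, let $\mathcal M$ be the Hardy–Littlewood maximal operator on $\mathbb R/n\mathbb Z$, and put $h(t)=1/\big(n(1-e(t/n))\big)$. The next two bounds are invariant under rescaling, so their constants do not depend on $n$.

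**Theorem 2** ([14], [15]): For nonzero integrable $f$, we have $\|\log\mathcal Mf\|_{\rm BMO}\le C$. For bounded $b$, the operator with kernel $(b(s)-b(t))h(s-t)$ has $L^2$ norm at most $C\|b\|_{\rm BMO}$.

## IV. Repair at the Nyquist Rate

In this section $N=D$. The Gram matrix $G$ of $X$ then satisfies $\|G-I\|=\|S_X-I\|$.

### A. Phases of Nearly Optimal Arrangements

Summing a geometric series gives
$$\big(1-e(t/n)\big)K_n(t)=n^{-1}e(-Mt/n)\big(1-e(t)\big),\qquad n=2M+1.\tag{1}$$
For $J\subseteq\{1,\dots,d\}$, put $n_J=\prod_{i\in J}n_i$ and
$$w_J(x,y)=\prod_{i\in J}\frac{K_{n_i}(x_i-y_i)^2}{n_i}\prod_{i\notin J}\frac1{n_i^2},\qquad a_J(x,y)=\prod_{i\notin J}|e(x_i)-e(y_i)|.$$

**Lemma 3:** If $X$ is $\varepsilon$-nearly optimal and $\varepsilon\le1$, then, summing over ordered pairs of sensors,
$$\sum_{x,y}w_J\le2,\qquad\sum_{x\ne y}w_J\,a_J^2\le8^d\varepsilon^2.$$

*Proof:* We have $\sum_{k\in\mathbb Z_n}K_n(k-t)^2=1$. Hence $\prod_{i\in J}K_{n_i}(x_i-y_i)^2$ is the sum of $|\langle v(x'),v(y)\rangle|^2$ over the $D/n_J$ points $x'$ that agree with $x$ on $J$ and have integer coordinates elsewhere. Its sum over $y\in X$ is therefore at most $2D/n_J$. This proves the first bound.

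Multiply $G-I$ entrywise by $1-e((x_i-y_i)/n_i)$ for each $i\notin J$, and call the result $A$. Each step has the form $B\mapsto B-UBU^*$ with $U$ unitary, so $\|A\|\le2^d\varepsilon$.

If $J$ is a proper subset, the identity term disappears. By (1), $A$ is then an entrywise product of matrices of rank at most $2$ for $i\notin J$ and at most $n_i$ for $i\in J$. Thus $\operatorname{rank}A\le2^dn_J$, which also holds when $J$ is the full set. Consequently $\|A\|_F^2\le8^dn_J\varepsilon^2$. By (1), the off-diagonal entries satisfy $|A_{xy}|^2=n_Jw_Ja_J^2$. ∎

**Lemma 4:** Let $X$ be $\varepsilon$-nearly optimal with $\varepsilon<(2/\pi)^d$. No two sensors of $X$ are within distance $1/2$, and every arrangement $Y$ of $D$ sensors satisfies
$$\Delta(X,Y)\le\frac{16}D\sum_{x\in X}\min\{1,\operatorname{dist}(x,Y)^2\}.$$

*Proof:* Two sensors within distance $1/2$ would give an off-diagonal Gram entry of at least $(2/\pi)^d$. So the sensors within $1/4$ of $Y$ have distinct nearest points in $Y$. Match them to these points, and match the rest arbitrarily. ∎

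### B. Exact Rates in 1-D and 2-D

The hierarchical translations of [1] slide the axes in a fixed order. Our lower bound closes this order into a cycle.

**Theorem 5:** Let $0<\varepsilon\le1$. For every $d$ and all bandwidths, some $\varepsilon$-nearly optimal arrangement of $D$ sensors has
$$\Delta(X)\ge\frac{(2/3)^d}{8\pi^2}\,\varepsilon^{2/d}.$$
Conversely, $\omega_1(\varepsilon)\le C\varepsilon^2$ and $\omega_2(\varepsilon)\le C\varepsilon$.

*Proof:* *Lower bound.* Put $\delta=\varepsilon^{1/d}/\pi$, and let $p(k)\in\{0,1\}$ be the parity of $k$. For $0\le k_i<n_i$, place a sensor at
$$x(k)_i=k_i+\delta\,p(k_{i+1}),\qquad k_{d+1}=k_1.$$

Suppose that $k\ne k'$ and $G_{kk'}\ne0$. Whenever $k_i\ne k_i'$, we must have $p(k_{i+1})\ne p(k'_{i+1})$. Going around the cycle, $k$ and $k'$ have opposite parities in every coordinate. Thus $G-I$ has nonzero blocks only between opposite parity patterns.

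Each block is a tensor product of $d$ matrices $(K_{n_i}(k-k'\pm\delta))$, with rows of one parity and columns of the other. Each factor is a submatrix of $(K_{n_i}(k-k'\pm\delta))_{k,k'}-I$. This circulant has eigenvalues $e(l\delta/n_i)-1$ for $|l|\le M_i$, so its norm is at most $\pi\delta$. Hence $\|G-I\|\le(\pi\delta)^d=\varepsilon$.

At least $(2/3)^dD$ indices have $k_i\le n_i-2$ for all $i$. Pair them by exchanging $2a$ and $2a+1$ in every coordinate. Within a pair, every coordinate difference is at distance $\delta$ from $\mathbb Z$. After a repair, one of these differences is an integer, so one of the two sensors has moved at least $\delta/2$. This gives $\Delta(X)\ge(2/3)^d\delta^2/8$.

*Upper bounds.* We may assume $\varepsilon<(2/\pi)^d$. For $d=1$, Lemma 3 with $J=\emptyset$ gives a point $t$ for which the mean of $|e(x)-e(t)|^2$ is at most $8\varepsilon^2$. Apply Lemma 4 with $Y=t+\mathbb Z_{n_1}$.

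For $d=2$, write $Z=e(x_1)$ and $W=e(x_2)$. Any four sensors satisfy
$$\operatorname{diam}Z\cdot\operatorname{diam}W\le8\max_{a,b}|Z_a-Z_b|\,|W_a-W_b|.\tag{2}$$
This is a quantitative form of [9, Lemma 2.2]. To prove it, let $a,b$ realize $\operatorname{diam}Z$. We are done unless $|W_a-W_b|<\frac14\operatorname{diam}W$. In that case some $W_c$ is at least $\frac14\operatorname{diam}W$ from both $W_a$ and $W_b$, while $Z_c$ is at least $\frac12\operatorname{diam}Z$ from $Z_a$ or $Z_b$.

Apply (2) to four independent random sensors, and use Lemma 3 with $J=\emptyset$. We obtain
$$\mathbb E|Z_1-Z_2|^2\cdot\mathbb E|W_3-W_4|^2\le C\varepsilon^2.$$
After exchanging the axes and translating if necessary, the mean of $|W-1|^2$ is at most $C\varepsilon$. So all but $C\varepsilon D$ sensors lie in the rows $R_l=\{x\in X:|x_2-l|\le1/4\}$, $l\in\mathbb Z_{n_2}$.

Put $P_l=\sum_{x,y\in R_l}|Z(x)-Z(y)|^2$. Lemma 3 with $J=\{2\}$ gives $\sum_lP_l\le C\varepsilon^2n_1^2n_2$. For each nonempty row, averaging over its sensors gives $t_l$ with
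$$\sum_{x\in R_l}|Z(x)-e(t_l)|^2\le\min\{P_l/|R_l|,\,4|R_l|\}\le2\sqrt{P_l}.$$
Take $t_l=0$ for empty rows. By Cauchy–Schwarz, these sums total at most $C\varepsilon D$. The arrangement $Y=\{(k+t_l,l):k\in\mathbb Z_{n_1},\,l\in\mathbb Z_{n_2}\}$ is optimal, and Lemma 4 gives $\Delta(X,Y)\le C\varepsilon$. ∎

Thus, in the plane, every nearly optimal Nyquist-rate arrangement is close to one obtained by the line translations of [1] and a rigid translation.

### C. Repair in Higher Dimensions

In higher dimensions we round the sensors to a fine grid and repair the result combinatorially. Treating each phase as a separate variable is a standard device for cube tilings; see [10], [11].

Fix $q\ge2$, and let $V_i=\frac1q\mathbb Z/n_i\mathbb Z$. Divide $V_i$ by phase into $q$ classes of size $n_i$. Regard the $V_i$ as disjoint vertex sets and the points of $V_1\times\dots\times V_d$ as possible edges. A *transversal* consists of one vertex from each of the $dq$ classes.

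A uniformly random transversal contains a given edge with probability $1/D$. Two edges lie in no common transversal exactly when their sampling vectors are orthogonal. Therefore, if every transversal contains exactly one edge of a set $E$, then $E$ is an optimal arrangement of $D$ sensors.

**Lemma 6:** For all $d,q\ge2$ and $\eta>0$ there is $\gamma>0$, independent of the bandwidths, with the following property. If at least a fraction $1-\gamma$ of the transversals contain exactly one edge of $E$, then some optimal arrangement $E'$ of $D$ sensors differs from $E$ in at most $\eta D$ points.

*Proof:* Color the vertices by class. Let $\mathcal P$ say that every set of $dq$ vertices with distinct colors contains exactly one edge having one vertex in each direction. This property is hereditary. Take $s,\delta$ from Theorem 1 with tolerance $\eta'=\min\{1/(2dq),\,\eta/(dq)^d\}$.

Let $L$ be a large multiple of $D$. Replace each vertex of $V_i$ by $L/n_i$ copies, and each edge by all of its copies. In the resulting hypergraph $H$, every class has $L$ vertices, and the fraction of bad transversals is unchanged. A random $s$-set contains a bad transversal with probability at most $\binom s{dq}\gamma$. For small $\gamma$, Theorem 1 therefore gives $H'$.

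The fraction of recolored vertices is at most the fraction of $d$-sets that contain one, hence at most $\eta'$. So every class has a vertex that keeps its color.

For each original vertex, choose one of its copies independently at random. If that copy was recolored, replace it by a vertex of the same class that was not. Let $E'$ be the set of tuples whose chosen vertices form an edge of $H'$. By $\mathcal P$, every transversal contains exactly one edge of $E'$.

A tuple belongs to $E\triangle E'$ only if $H$ and $H'$ differ on its initially chosen copies. For a uniformly random tuple, these copies are uniform among $(qL)^d$ possibilities. Hence
$$\mathbb E|E\triangle E'|\le q^dD\cdot\eta'\binom{dqL}d(qL)^{-d}\le\eta D.\qquad∎$$

**Theorem 7:** For every $d$, we have $\omega_d(\varepsilon)\to0$ as $\varepsilon\to0$.

*Proof:* By Theorem 5 we may assume $d\ge2$. Fix $q$ and $\eta$, and let $X$ be $\varepsilon$-nearly optimal with $\varepsilon<(2/\pi)^d$. Translate $X$ by a uniformly random $\theta\in[0,1/q)^d$, and round every coordinate down to $V_i$. By Lemma 4, this gives a set $E$ of $D$ distinct points.

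Let $F$ count the edges of $E$ in a random transversal. For each $\theta$, we have $\mathbb EF=1$ and
$$\operatorname{Var}F=\mathbb E[F(F-1)]=\sum_{x\ne y}\prod_ip_i(x,y).$$
Here $p_i=1/n_i$ if the rounded $i$th coordinates coincide, $p_i=1/n_i^2$ if their phases differ, and $p_i=0$ otherwise.

The first case requires $|x_i-y_i|\le1/2$, and hence $K_{n_i}(x_i-y_i)^2\ge1/3$. The second has probability at most $q|e(x_i)-e(y_i)|$ over $\theta_i$. Thus
$$\mathbb E_{\theta_i}p_i\le\frac{3K_{n_i}(x_i-y_i)^2}{n_i}+\frac{q|e(x_i)-e(y_i)|}{n_i^2}.$$
The $\theta_i$ are independent. Expanding the product, and using Cauchy–Schwarz and Lemma 3, we get
$$\mathbb E_\theta\operatorname{Var}F\le\sum_J3^{|J|}q^{d-|J|}\sum_{x\ne y}w_Ja_J\le(q+3)^d\sqrt{2\cdot8^d}\;\varepsilon.$$

Since $F$ is an integer, $\Pr(F\ne1)\le\operatorname{Var}F$. So, once $\varepsilon$ is small in terms of $d,q,\eta$, Lemma 6 applies for some $\theta$. Matching sensors to their roundings where possible, and undoing the translation, gives $\Delta(X)\le q^{-2}+\eta$. Both $q$ and $\eta$ were arbitrary. ∎

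### D. Triangle Removal Inside the Repair Problem

We now show that a removal lemma is inherent in Theorem 7. Consider tripartite graphs with three parts of any common size $n$ and at most $\gamma n^3$ triangles. Let $R(\gamma)$ be the least number such that each of them can be made triangle-free by deleting at most $R(\gamma)n^2$ edges. The triangle removal lemma [16] says that $R(\gamma)\to0$. Fox's bound [17] requires $1/\gamma$ to be a tower of height $O(\log(1/R))$, and the true order is open; see [18].

The construction has two ingredients. The first slides most of a line by half a spacing while leaving a sparse set fixed.

**Lemma 8:** Let $n\ge3$ be odd, and let $B\subset\mathbb Z_n$ satisfy $|B|\le\beta n$, where $0<\beta\le1/16$. There is $u:\mathbb Z_n\to[0,\frac12]$ that vanishes on $B$, equals $\frac12$ on at least half of $\mathbb Z_n$, and makes the 1-D arrangement $\{k+u(k)\}$ $C/\log(1/\beta)$-nearly optimal.

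*Proof:* If $B$ is empty, take $u=\frac12$. Otherwise let $\mu(k)$ be the maximum of $|B\cap I|/|I|$ over discrete arcs $I\ni k$, and set
$$u=\frac12\min\Big\{1,\frac{\log(1/\mu)}{\log(1/(4\beta))}\Big\}.$$
Then $u=0$ on $B$. A minimal cover by arcs covers each point at most twice, so $|\{\mu>4\beta\}|\le2|B|/(4\beta)\le n/2$. At all other points $u=\frac12$.

Regard $\mu$ and $b=e(u)$ as step functions with unit cells, and put $\eta=1/\log(1/\beta)$. Up to a factor of $3$, $\mu$ is the maximal function of the indicator of $B+[0,1)$. Since $b$ is a $C\eta$-Lipschitz function of $\log\mu$, Theorem 2 gives $\|b\|_{\rm BMO}\le C\eta$. Comparing averages over successively doubled arcs gives
$$|b_k-b_l|\le C\eta\log(2|k-l|),\qquad k\ne l.$$

Put $x_k=k+u(k)$. By (1), $G-I$ is unitarily equivalent to the matrix with zero diagonal and entries $(1-b_k\bar b_l)h(x_k-x_l)$. Now compress the operator with kernel $(1-b(s)\overline{b(t)})h(s-t)$ to step functions. The compression has norm at most $C\eta$ by Theorem 2. It has zero diagonal and entries
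$$(1-b_k\bar b_l)\int_0^1\!\!\int_0^1h(k-l+s-t)\,ds\,dt.$$
We have $|h(t)|\le C/|t|$ and $|h'(t)|\le C/|t|^2$. So the integral and $h(x_k-x_l)$ both equal $h(k-l)+O(|k-l|^{-2})$. The difference of the two matrices therefore has absolute row and column sums at most $C\eta\sum_{j\ge1}j^{-2}\log2j$. Hence $\|G-I\|\le C\eta$. ∎

The second ingredient consists of four points in $\mathcal A=(\mathbb R/3\mathbb Z)^3$:
$$Q_0=(0,0,0),\quad Q_1=(1,\tfrac32,\tfrac32),\quad Q_2=(\tfrac32,1,\tfrac52),\quad Q_3=(\tfrac52,\tfrac52,1).$$
Their phases, in units of $\frac12$, have the *types* $000,011,101,110$. Any two share a phase in exactly one coordinate, where they differ by $1$. This is the pattern of the known unextendible packing of four cubes [11]; orthogonal sets that cannot be completed are also studied in [9].

**Lemma 9:** Any three of the $Q_j$ lie in an optimal arrangement of $27$ sensors in $\mathcal A$. There is $\eta_0\in(0,\frac18)$ such that no such arrangement has points within $\eta_0$ of all four.

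*Proof:* Take the grid whose type is complementary to that of the omitted point. The other three points lie on grid lines in three different directions. These lines are disjoint, because any two of the points differ in the remaining coordinate. Sliding a full line preserves the span of its vectors, so sliding the three lines proves the first claim.

By compactness, it remains to exclude an optimal $Y$ that contains all four points. Each $y\in Y$ must share a phase with each $Q_j$. Two coordinates can account for at most three of the $Q_j$, so all phases of $y$ lie in $\{0,\frac12\}$. Its type cannot be complementary to one of the four types, so it is one of them.

Let $B_{\tau,i}$ be the nonempty set of $i$th coordinates of the points of type $\tau$. If $\tau'$ is the other type with the same $i$th phase, orthogonality makes $B_{\tau,i}$ and $B_{\tau',i}$ disjoint. Thus $|B_{\tau,i}|+|B_{\tau',i}|\le3$, and each set has at most two elements. Two types that share their first phase then have at most $3\cdot2\cdot2$ points in total. Hence $|Y|\le24$, a contradiction. ∎

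**Theorem 10:** For $d\ge6$ and $0<\varepsilon\le1$,
$$\omega_d(\varepsilon)\ge c\,R\big(e^{-C/\varepsilon}\big).$$
In particular, a bound $\omega_d(\varepsilon)=O(\varepsilon^\alpha)$ with $\alpha>0$, for a single $d\ge6$, would give $R(\gamma)=O((\log(1/\gamma))^{-\alpha})$.

*Proof:* *Reduction to $d=6$.* The product $X\times\mathbb Z_3$ is $\varepsilon$-nearly optimal whenever $X$ is. Slice a repair of the product at heights $0,1,2$. Every sensor that moved less than $1/2$ has its cube in the slice at its original height. Matching the other sensors arbitrarily within these slices gives $\Delta(X)\le4\Delta(X\times\mathbb Z_3)$. Thus $\omega_d\le4\omega_{d+1}$.

*The arrangement.* Put $\gamma=e^{-C/\varepsilon}$, with $C$ large, and $\beta=\sqrt\gamma$. Take a tripartite graph with at most $\gamma n^3$ triangles. Adding isolated vertices, we may assume that $n\ge3$ is odd; this loses at most a factor of $9$ in $R$.

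Identify each part with $\mathbb Z_n$. An edge that misses part $i$ becomes a line in $\mathbb Z_n^3$ parallel to axis $i$. Let $E_i$ be the set of these lines. Triangles are the points that lie on three of them.

Delete the lines of $E_1$ with more than $\beta n$ triangles. There are at most $\beta n^2$ such lines. For each remaining $\ell\in E_1$, let $u_\ell$ be given by Lemma 8, with $B$ the set of triangles on $\ell$.

Put $A_1=\{Q_0,Q_1\}$, $A_2=\{Q_2\}$, and $A_3=\{Q_3\}$. For each $k\in\mathbb Z_n^3$, choose an optimal arrangement $Y_k$ of $27$ points in $\mathcal A$. We require it to contain $A_i$ whenever $k$ lies on a line of $E_i$, except that $A_1$ is not required at triangles. Lemma 9 makes this possible. The sensors $(k,Q)$, $Q\in Y_k$, form an optimal arrangement in $(\mathbb R/n\mathbb Z)^3\times\mathcal A$.

We obtain $X$ by the following shifts.

- For $\ell\in E_i$ with $i=2,3$, shift the sensors $(k,Q_i)$, $k\in\ell$, by $\frac12$ along axis $i$.
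- For $\ell\in E_1$, shift the sensors $(k,Q)$, with $Q\in A_1$ and $k\in\ell$ not a triangle, by $u_\ell(k_1)$ along axis $1$.

The first shifts move full lines and leave the frame operator unchanged. Let $S_\ell$ be the 1-D frame operator of $\{k+u_\ell(k)\}$. Because $u_\ell$ vanishes at triangles,
$$S_X-I=\sum_{\ell\in E_1}(S_\ell-I)\otimes\Pi_\ell,$$
where $\Pi_\ell$ projects onto the span of $v(k_2)\otimes v(k_3)\otimes v(Q)$, $Q\in A_1$. These projections are mutually orthogonal. By Lemma 8, $X$ is $\varepsilon$-nearly optimal when $C$ is large enough.

*A repair removes the triangles.* Let $Y$ be an optimal arrangement, with a matching of cost $\Delta=\Delta(X)$. Call $k$ *intact* if all $27$ sensors of $X$ indexed by $k$ move less than $\eta_0$. At most $27n^3\Delta/\eta_0^2$ indices are not intact.

Keep a line if it has an intact point at which its own shift is $\frac12$. Every other line has at least $n/2$ points that are not intact. So at most $162n^2\Delta/\eta_0^2$ lines are discarded. We claim that the kept lines form no triangle.

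For $k\in\mathbb Z_n^3$, slice the tiling of $Y$ by fixing the first three coordinates at $k+(\frac14,\frac14,\frac14)$. Let $U_i(k)\subset\mathcal A$ be the part of the slice covered by cubes whose $i$th phase lies in $[\frac38,\frac58]$. By fact 2) of Section III, $U_i(k)$ does not depend on $k_i$.

Let $\ell\in E_i$ be kept, and let $k$ be an intact point of $\ell$ with shift $\frac12$. The cubes of the $27$ repaired sensors indexed by $k$ all meet the slice at $k$, so they tile it. Before the repair, those with $Q\in A_i$ had $i$th phase $\frac12$, and the others had $i$th phase $0$. Thus $U_i(k)$ consists of one unit cube centered within $\eta_0$ of each point of $A_i$. For $i=1$ the two cubes are a positive distance apart.

Suppose that three kept lines meet at $k^*$. Each $U_i(k^*)$ has the form just described and is a union of cubes of the slice at $k^*$. That slice therefore contains cubes centered within $\eta_0$ of all four $Q_j$. This contradicts fact 1) and Lemma 9.

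We have shown that $R(\gamma)\le9\big(\sqrt\gamma+162\,\omega_6(\varepsilon)/\eta_0^2\big)$. By the lower bound in Theorem 5, $\sqrt\gamma$ is at most a constant times $\omega_6(\varepsilon)$. ∎

Thus Theorem 7 in dimension six implies the triangle removal lemma. Theorem 10 does not disprove a power law for $\omega_6$. It shows that proving one would replace the tower in that lemma by a single exponential.

## V. Oversampled Arrangements

### A. Failure of Uniform Repair

Consider the closed curve
$$x(t)=(n_1t,\ n_1n_2t,\ \dots,\ Dt),\qquad t\in\mathbb R/\mathbb Z.$$
Along it, the entries of $\sqrt D\,v(x(t))$ are $e(kt)$ for $D$ consecutive integers $k$. Hence any $N\ge D$ equally spaced values of $t$ give an optimal arrangement. This is the familiar rank-1 lattice, and it covers the sensor counts left open in [1].

We use unequally spaced nodes from Szegő quadrature instead. For $1\le s\le N-D$, put
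$$\Theta(z)=z^{N-s}\frac{z^s+1/2}{1+z^s/2}.$$
This is a Blaschke product of degree $N$, so $\Theta=1$ at $N$ distinct points $z_j=e(t_j)$. Let $X_s=\{x(t_j)\}$ and $p_k=\sum_j\bar z_j^k$. Taking logarithms in $\prod_j(1-z\bar z_j)=(1+z^s/2)(1-\Theta(z))$ gives
$$p_k=s(-\tfrac12)^{k/s}\,\mathbf 1_{s\mid k}+\frac{N-s}2\,\mathbf 1_{k=N-s},\qquad1\le k\le N-s.\tag{3}$$
After reordering the frequencies, $S_{X_s}$ is a Toeplitz matrix, so
$$\|S_{X_s}-I\|\le\frac2N\sum_{k=1}^{D-1}|p_k|\le\frac{2s}N.\tag{4}$$

The following identity separates $X_{N-D}$ from the optimal arrangements.

**Lemma 11:** If $Y$ is optimal and $D<N<D+n_d$, then $\sum_{y\in Y}e(y_d)=0$.

*Proof:* Write $n=n_d$, $M=M_d$, and $r=N-D$. The $D$ basis exponentials are orthogonal in $\mathbb C^Y$. The projection $\Pi$ onto their orthogonal complement has rank $r$ and constant diagonal $r/N$. Let $U$ be multiplication by $e(y_d/n)$. Then
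$$\operatorname{tr}(\Pi U^j)=\frac rN\sum_ye(jy_d/n),$$
and optimality makes this zero for $1\le j<n$.

Let $F_l$ be the span of the exponentials with $k_d=l$, so that $UF_l=F_{l+1}$. Let $W$ be the compression of $U$ to the range of $\Pi$. For $f$ in this range, $Uf$ is orthogonal to $F_l$ for $-M<l\le M$. Hence $Uf=Wf+g$ with $g\in F_{-M}$.

For $1\le j\le n$ we have $\Pi U^{j-1}g=0$, so induction gives $\Pi U^jf=W^jf$. Therefore $\operatorname{tr}W^j=0$ for $1\le j\le r$. Since $W$ acts on an $r$-dimensional space, it is nilpotent. It follows that $\operatorname{tr}(\Pi U^n)=\operatorname{tr}W^n=0$. ∎

**Theorem 12:** Let $n=\max_in_i$.

(a) If $d\ge2$ and $D<N<D+n$, some $2(N-D)/N$-nearly optimal arrangement of $N$ sensors has $\Delta(X)\ge(8\pi)^{-2}$.

(b) For every $d$ and every $N>D$, some $2/N$-nearly optimal arrangement of $N$ sensors has $\Delta(X)\ge\big(n/(32\pi N)\big)^2$.

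*Proof:* In both parts, near optimality follows from (4).

(a) Order the axes so that $n_d=n$. Take $X=X_r$ with $r=N-D$, and note that $r\le D/3$. By (3),
$$\Big|\sum_{x\in X}e(x_d)\Big|=|p_D|\ge\frac{D-r}2\ge\frac N4.$$
For an optimal $Y$ this sum vanishes, by Lemma 11. Since $|e(x_d)-e(y_d)|\le2\pi\min\{1,|x-y|\}$, Cauchy–Schwarz gives $1/4\le2\pi\sqrt{\Delta(X,Y)}$.

(b) Order the axes so that $n_1=n$, and take $X=X_1$. On $\mathbb R/\mathbb Z$, let $\kappa\ge0$ be the Fejér–Korovkin kernel of degree $n-1$. It has mean one and $\hat\kappa(1)=\cos(\pi/(n+1))\ge\frac12$. Also,
$$\int|t|\,\kappa\le\tfrac12\Big(\int\kappa\sin^2\pi t\Big)^{1/2}\le\frac1n.$$
Let $\sigma$ be the mean-zero antiderivative of $\kappa-1$, and put $g_X(t)=\sum_{x\in X}\sigma(t-x_1/n)$. For optimal $Y$, the corresponding function $g_Y$ vanishes identically.

By (3), $g_X=\kappa*g$, where $g(t)=-\pi^{-1}\arg(1+e(t)/2)$. Hence $|g_X|\le1/6$ and $|\hat g_X(1)|\ge1/(8\pi)$. Write $\|\cdot\|_{\mathbb Z}$ for distance to the nearest integer. For every constant $a$,
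$$2\int\|g_X-a\|_{\mathbb Z}\ge\iint|g_X(t)-g_X(t')|\,dt\,dt'\ge\frac1{8\pi}.\tag{5}$$

Now move one sensor, so that $x_1/n$ travels along a shortest arc $I$. Up to a constant, $g_X$ changes by $\pm\kappa*\mathbf 1_I$. Comparing this function with the integer-valued functions $0$ and $\mathbf 1_I$ gives
$$\int\|\kappa*\mathbf 1_I\|_{\mathbb Z}\le\min\{|I|,2/n\}.$$
Sum over a best matching from $X$ to $Y$. For some constant $a$,
$$\int\|g_X-a\|_{\mathbb Z}\le\frac{2N}n\sqrt{\Delta(X,Y)}.$$
Together with (5), this proves (b). ∎

For $N=D+1$ and $D\to\infty$, the error $2/N$ tends to zero while the repair cost stays bounded below. This follows from (a) for $d\ge2$ and from (b) for $d=1$. Part (b) gives the same conclusion for $N=\lceil\rho D\rceil$, with any fixed $\rho>1$, when one bandwidth grows and the others stay fixed.

### B. Open Questions

We do not know the order of $\omega_d$ for $d\ge3$. In dimensions three to five, Theorem 10 does not apply, and the lower bound $\varepsilon^{2/d}$ may be exact. For $d\ge2$, we also leave open the case of a fixed ratio $N/D>1$ with all bandwidths growing together.

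## VI. Conclusions

Sensor arrangements satisfy a bandwidth-independent Paulsen theorem at the Nyquist rate, and one additional sensor destroys it. In the plane, line translations give a Nyquist-rate repair of the best possible order. From dimension three on, the worst-case cost exceeds the linear bound for unconstrained frames. From dimension six on, any bound on it also bounds triangle removal.
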